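\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\row}[1]{\lVert #1\rVert_{2,\infty}}
\newcommand{\eu}[1]{\lVert #1\rVert_{2}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof and a Correction of the Row-Wise Guarantee\\
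for Heterogeneous Treatment-Effect Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To estimate how a treatment affects each unit in a panel experiment, one must
recover every row of a partially observed matrix. Mehrotra, Tran, Vu, and
Zampetakis (2026) state a row-wise $\ell_2$ guarantee for a row-scaled truncated
SVD, which they analyze by a contour expansion of the resolvent. We give a short
analysis of the same estimator, with the same thresholds and assumptions. It uses
the singular vector equations, the deletion of one row, and Bernstein's
inequality.

The guarantee cannot be proved exactly as printed: we give a noiseless rank-one
example in which no estimator attains it. We prove it with two added terms, one
for the bias caused by nonuniform propensities and one for the part of the signal
beyond rank $r$, and we show that neither can be dropped. For signals of rank at
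most $r$, the case treated in the original argument, our estimate is two-sided:
the printed bound holds if and only if an explicit bias term satisfies it. In
particular, it holds for such signals under all row-homogeneous designs. The proof
also saves a factor $\sqrt r\log^{7/2}(m+n)$ and does not need column incoherence.
\end{abstract}

\section{Introduction}

A treatment may help some units and harm others, and an average over units hides
the difference. Panel experiments can reveal it, because they randomize each of
$n$ units at each of $m$ times. Unit $i$ is treated at time $j$ with an unknown
probability $p_{ij}$, and the analyst sees the outcome of the chosen action only.

\paragraph{Signal--Noise Model.}
The potential outcomes under action $a\in\{0,1\}$ form an $n\times m$ matrix
$Y(a)=A(a)+E(a)$, with deterministic signal $A(a)$ and centered noise $E(a)$. The
target is $M\coloneqq A(1)-A(0)$. If the signals are close to low rank, estimating
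them is a matrix-completion problem \cite{ABDIK}. A guarantee for every unit
requires control of the largest Euclidean norm of a row of the error, denoted
$\row{\cdot}$.

\paragraph{The row-wise guarantee.}
Let $p_{ij}(a)$ be the probability of action $a$ at $(i,j)$, and let
$\overline p_i(a)$ be its average over $j$. Put $N\coloneqq m+n$ and
\[
 q\coloneqq\min_{a,i}\overline p_i(a),\qquad
 r_p\coloneqq\max_{a,i,j}\frac{p_{ij}(a)}{\overline p_i(a)},\qquad
 P(a)_{ij}\coloneqq\frac{p_{ij}(a)}{\overline p_i(a)}-1 .
\]
We usually omit the argument $a$. Mehrotra, Tran, Vu, and Zampetakis \cite{MTVZ}
divide each observed row by its observation frequency and truncate the SVD at a
large gap. For outcomes bounded by $K$ and $\mu$-incoherent signals of approximate
rank $r$, their main result (Theorem~3.2 there) asserts that, with probability
$1-O(1/N)$,
\begin{equation}\label{eq:printed}
 \row{\wh A-A}\;\lesssim\;
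 \cB\coloneqq Kr^{3/2}\mu\sqrt N\,\log^4N
 \left[\sqrt{\frac{r_p}{mq}+\frac{r_p}{nq}}+\frac{\op P}{\sqrt{mn}}\right].
\end{equation}

\paragraph{Limitations of the prior analysis.}
The argument in \cite{MTVZ} symmetrizes the matrices, represents the truncation by
a contour integral, and expands the resolvent to logarithmic order. It imports a
bound on powers of a random matrix from \cite{TV} for the terms of the expansion,
and least-singular-value estimates for the remainder. It also takes the signal to
have rank at most $r$, and replaces the empirical frequencies in the algorithm by
their means.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Question.} \emph{Can the row-wise error of this
estimator be bounded by elementary linear algebra and a standard concentration
inequality?}}}
\end{center}

\subsection{Our contributions}

It can, but the statement needs a correction. \emph{Inequality \eqref{eq:printed} is
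false under the assumptions of \cite{MTVZ}}, and changing the estimator does not
help (Proposition~\ref{prop:false}). We prove the following in its place. Here
$\circ$ is the entrywise product and $[A]_r$ is the best rank-$r$ approximation
of~$A$.

\begin{theorem}[Main guarantee, informal]\label{thm:informal}
With the assumptions, estimator, and thresholds of \cite[Theorem~3.2]{MTVZ}, with
probability at least $1-2/N$, both actions satisfy
\[
 \row{\wh A-A}\;\lesssim\;\frac{\cB}{\sqrt r\,\log^{7/2}N}
 +\mu\row{P\circ A}+\row{A-[A]_r}.
\]
\end{theorem}

We add no restriction on $q$, $r_p$, $r$, the aspect ratio, or the condition
number. If $\rank A\le r$ and each unit has a constant propensity, the last two
terms vanish and we obtain a stronger form of \eqref{eq:printed}. If $\rank A\le r$
and the design is arbitrary, Corollary~\ref{cor:iff} gives a necessary and
sufficient condition for \eqref{eq:printed}.

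The missing bias term can be traced to one step in Section~4 of \cite{MTVZ}.
Theorem~4.2 there multiplies $\op{P\circ A}$ by $\mu\sqrt N(m^{-1/2}+n^{-1/2})$,
and the factor $\sqrt N$ is lost when that theorem is applied. Restoring it gives
\eqref{eq:printed} with $\sqrt N\op P$ in place of $\op P$, for signals of rank at
most $r$. Theorem~\ref{thm:informal} implies this repaired statement, because
$\row{P\circ A}\le K\op P$.

\paragraph{Technical Novelty (also see Section~\ref{sec:proof}).}
The main task is to bound the projection of a noise row on the empirical right
singular vectors $\wh V$. Deleting that row makes the two independent. Under sparse
sampling, however, the noise has entries of size $K/q$, so concentration gives the
right rate only if $\wh V$ has small rows. The usual remedy is a second
leave-one-out argument for the columns. That is awkward here, since the empirical
row scaling makes the columns dependent.

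Our observation is that the triangle inequality is enough for this second step. For
the data matrix $X$, the equation $\wh V=X^\top\wh U\wh\Sigma^{-1}$ bounds the rows
of $\wh V$ in terms of the rows of $\wh U$ and the $\ell_1$ norms of the columns of
$X$. This ignores all cancellation, but the threshold of the algorithm is large
enough to absorb the loss. Hence we only delete rows, and these stay independent
under row scaling. The proof reduces to two linear inequalities in two unknowns. We
use no result of \cite{MTVZ}. In particular, we bypass, and do not reprove, its
perturbation theorem for general noise.

\subsection{Additional Related Works}

The model and the estimator are from \cite{MTVZ}; truncation at the last large gap
appears earlier in Tran and Vu \cite{TV}. Our method is a form of leave-one-out
eigenvector analysis, developed by Zhong and Boumal \cite{ZB} and Abbe, Fan, Wang,
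and Zhong \cite{AFWZ}, and surveyed in \cite{CCFM}. Conditioning on the other rows
and closing a self-bounding inequality are ideas from that work. The
matrix-completion bounds in \cite{AFWZ,CCFM} depend on the condition number and use
incoherence on both sides. Related analyses leave out both rows and columns
\cite{CLCPC,HG}.

The closest precedent for our row-deletion estimate \eqref{eq:delete} is Theorem~2.1
of Zhang and Zhou \cite{ZZ}, which also gains a leverage factor over Wedin's bound.
We prove the version we need directly. Our initial splitting of the error is
standard for singular value thresholding; see, e.g., \cite{ASSS}. Absolute row or
column sums also appear in deterministic $\row{\cdot}$ bounds \cite{CTP}. Finally,
Liu et al.\ \cite{LJLFZ} give a deterministic perturbation bound for one column of a
truncated SVD. When the gap is comparable to the noise level, which can happen here
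up to logarithms, that bound is of the order of the whole column.

\section{Preliminaries}

\paragraph{Notation.}
For a matrix $B$, the row vector $B_i$ is its $i$th row,
$\row B\coloneqq\max_i\eu{B_i}$, and $\|B\|_\infty\coloneqq\max_{i,j}|B_{ij}|$. We
often use $\row{BH}\le\row B\op H$ and, if $B$ has $n$ rows,
$\op B\le\sqrt n\row B$. Logarithms are natural. The constants hidden in our
conclusions depend only on the one in Assumption~\ref{asmp}(1).

\paragraph{Assignment and Observed Data.}
The variables $D_{ij}\sim\mathrm{Ber}(p_{ij})$, with $0<p_{ij}<1$, are independent
of each other and of the potential outcomes. Write $D_{ij}(a)$ for the indicator of
$D_{ij}=a$. The data are $D$ and $Y^{\mathrm{obs}}_{ij}\coloneqq Y_{ij}(D_{ij})$.

\paragraph{SVD and Concentration.}
The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, padded with
zeros, and $[B]_s$ is its SVD truncated to $s$ terms. Weyl's inequality states that
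$|\sigma_k(B)-\sigma_k(B')|\le\op{B-B'}$. Our probabilistic tool is the following.

\begin{theorem}[Bernstein's inequality {\cite[Theorem~1.6]{Tropp}}]
Let $H_1,\dots,H_k$ be independent centered $d_1\times d_2$ random matrices with
$\op{H_l}\le b$ almost surely. Suppose that $\op{\sum_l\E H_lH_l^\top}$ and
$\op{\sum_l\E H_l^\top H_l}$ are at most $v$. Then, for $x>0$,
\[
 \Pr\Big(\op{\textstyle\sum_lH_l}\ge x\Big)
 \le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).
\]
\end{theorem}

In particular, if $d_1+d_2\le N$, then with probability at least $1-N^{-3}$,
\begin{equation}\label{eq:bern}
 \op{\textstyle\sum_lH_l}\le3\sqrt{v\log N}+3b\log N .
\end{equation}

\section{Our Main Results}

We first recall the assumptions and the estimator of \cite{MTVZ}. Set
\[
 T(a)\coloneqq\sqrt{\frac{m+r_pn}{q}\log N}+\op{P(a)} .
\]

\begin{assumption}[Regularity conditions]\label{asmp}
Let $K=K_A+K_E$. For each action:
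\begin{enumerate}[itemsep=0pt]
\item \textbf{(Low rank)} $\sigma_{r+1}(A)\lesssim K\sqrt N$.
\item \textbf{(Boundedness)} $\|A\|_\infty\le K_A$, and $\|E\|_\infty\le K_E$ almost
 surely.
\item \textbf{(Noise)} The entries of $E$ are centered, independent, and independent
 of $D$.
\item \textbf{(Incoherence)} The matrices $U,V$ of the leading $\min\{r,\rank A\}$
 left and right singular vectors of $A$ satisfy $\row U\le\mu/\sqrt n$ and
 $\row V\le\mu/\sqrt m$, where $\mu\ge1$.
\item \textbf{(Signal strength)} $\sigma_1(A)\gtrsim KrT$.
\end{enumerate}
\end{assumption}

In \cite{MTVZ} the noise bound reads $\E|E_{ij}|^l\le K_E^l$ for all $l\ge2$, which
is equivalent to ours (let $l\to\infty$). The inequality $\mu\ge1$ is automatic when
$A\ne0$. Our proof needs neither the bound on $V$ nor condition~(5).

\begin{algorithm}[htb]
\caption{The row-scaled spectral estimator of \cite{MTVZ}}\label{alg}
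\begin{algorithmic}[1]
\State \textbf{Input:} $Y^{\mathrm{obs}}$, $D$, $r$, and thresholds $\tau_0,\tau_1$.
\For{$a\in\{0,1\}$}
 \State $\wh p_i\gets m^{-1}\max\{1,\sum_jD_{ij}(a)\}$ and
  $X_{ij}\gets D_{ij}(a)Y^{\mathrm{obs}}_{ij}/\wh p_i$.
 \State $\wh s\gets$ the largest $s\in\{1,\dots,r\}$ with
  $\sigma_s(X)-\sigma_{s+1}(X)\ge\tau_a$, or $0$ if there is none.
 \State $\wh A(a)\gets[X]_{\wh s}$.
\EndFor
\State \textbf{Return} $\wh M\gets\wh A(1)-\wh A(0)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Main Result.}
Let $\wh\Pi$ be the orthogonal projection onto the row space of $\wh A$. Row scaling
creates the bias $P\circ A$, and the part of it that survives truncation is
\[
 \Delta\coloneqq(P\circ A)\wh\Pi,\qquad\text{with}\qquad
 \row\Delta\le\row{P\circ A}\le K\row P .
\]

\begin{theorem}[Row-wise error]\label{thm:main}
Under Assumption~\ref{asmp}, run Algorithm~\ref{alg} with $\tau_a=96KT(a)$. With
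probability at least $1-2/N$, both actions satisfy
\begin{equation}\label{eq:main}
 \row{\wh A-A-\Delta}\le\tfrac12\row\Delta+O(\cE),\qquad
 \cE\coloneqq\frac{\mu}{\sqrt n}\big(KrT+\op{P\circ A}\big)+\row{A-[A]_r}.
\end{equation}
In particular, since $\op{P\circ A}\le\sqrt n\row{P\circ A}$,
\begin{equation}\label{eq:upper}
 \row{\wh A-A}\lesssim\frac{Kr\mu T}{\sqrt n}+\mu\row{P\circ A}+\row{A-[A]_r}.
\end{equation}
\end{theorem}

Adding the bounds for the two actions bounds $\row{\wh M-M}$. To compare with
\eqref{eq:printed}, use $m+r_pn\le r_pN$ and $m\le N$ to get
\begin{equation}\label{eq:compare}
 \frac{Kr\mu T}{\sqrt n}
 \lesssim Kr\mu\sqrt{N\log N}\left[\sqrt{\frac{r_p}{nq}}+\frac{\op P}{\sqrt{mn}}\right]
 \le\frac{\cB}{\sqrt r\,\log^{7/2}N}.
\end{equation}
This gives Theorem~\ref{thm:informal}. For exactly low-rank signals we can say more.

\begin{corollary}[When the printed bound holds]\label{cor:iff}
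If $\rank A\le r$, then on the event of Theorem~\ref{thm:main},
\[
 \tfrac12\row\Delta-O\Big(\frac{Kr\mu T}{\sqrt n}\Big)\le\row{\wh A-A}
 \le\tfrac32\row\Delta+O\Big(\frac{Kr\mu T}{\sqrt n}\Big).
\]
Hence \eqref{eq:printed} holds if and only if $\row\Delta\lesssim\cB$.
\end{corollary}

\begin{proof}
By \eqref{eq:main} and \eqref{eq:compare}, it suffices to show
$\op{P\circ A}\le rK\op P$. We use the classical maximal-volume argument. Let
$k=\rank A$, and choose rows $A_{i_1},\dots,A_{i_k}$ spanning the largest
$k$-dimensional volume. By Cramer's rule, $A_i=\sum_lc_{il}A_{i_l}$ with
$|c_{il}|\le1$. Thus $P\circ A=\sum_{l\le k}\diag(c_{\cdot l})\,P\,\diag(A_{i_l})$,
and each summand has norm at most $K\op P$.
\end{proof}

In the next two cases, suppose that $\row{A-[A]_r}\lesssim Kr\mu T/\sqrt n$. This
holds if $\rank A\le r$. It also holds if the incoherence assumption is read as
applying to the matrix of \emph{all} singular vectors with nonzero singular value,
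since then $\row{A-[A]_r}\le\mu\sigma_{r+1}(A)/\sqrt n$.

\paragraph{Special Case I (Row-homogeneous design):}
If $p_{ij}$ does not depend on $j$, then $P=0$ and $r_p=1$. So \eqref{eq:printed}
holds, and in fact
\[
 \frac{\row{\wh M-M}}{\sqrt m}\lesssim
 Kr\mu\sqrt{\frac{\log N}{q}\Big(\frac1n+\frac1m\Big)} .
\]

\paragraph{Special Case II (Nonuniformity spread over units):}
If $\row P\lesssim\op P/\sqrt n$, the first term of \eqref{eq:upper} dominates the
second, and \eqref{eq:printed} holds again. This covers every schedule $p_{ij}=p_j$
shared by all units, because $P$ then has identical rows.

\paragraph{Necessity of the Correction.}
The next result, proved in Appendix~\ref{app:false}, shows that neither added term
can be deleted from Theorem~\ref{thm:informal}.

\begin{proposition}\label{prop:false}
Let $m=n$ be large and even. There are two families of instances that satisfy
Assumption~\ref{asmp} with $r=1$, $q=1/2$, $K,\mu,r_p\le2$, and $\op{P(a)}\le\sqrt n$,
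and so have $\cB=O(\log^4n)$. In the first, both signals have rank one. In the
second, $P(0)=P(1)=0$. For each family and every estimator, some instance has
$\row{\wh A(1)-A(1)}\ge\sqrt n/3$ with probability at least $1/3$. The same holds for
estimators of $M$.
\end{proposition}

The first family refutes \eqref{eq:printed} under either reading of incoherence.

\section{Technical Overview and Proofs}\label{sec:proof}

We prove \eqref{eq:main} for one action, with failure probability at most $1/N$.

\paragraph{Notation and basic observations.}
Fix $a$ and write $D_{ij},p_{ij},p_i$ for $D_{ij}(a),p_{ij}(a),\overline p_i(a)$.
Rescale so that $K=1$; then $|Y_{ij}|\le1$ and $\tau=96T$. Put
$L\coloneqq(\log N)/q$, so that $T^2\ge(m+r_pn)L$. In this section we assume
\begin{equation}\label{eq:dense}
 L\le m/100 .
\end{equation}
This follows from Assumption~\ref{asmp}(5) if its constant is at least $10$, since
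then $100nL\le100T^2\le\sigma_1(A)^2\le mn$. (The constant in
\cite[Remark~A.2]{MTVZ} is $120$.) To cover every other constant,
Appendix~\ref{app:sparse} treats the case where \eqref{eq:dense} fails. From
\eqref{eq:dense} we get $\log N\ge1$, $L\le T/10$, and
$\max\{\sqrt{m/q},\sqrt N\}\le T$.

Define
\[
 Z_{ij}\coloneqq D_{ij}Y_{ij}/p_i,\qquad S\coloneqq\E Z=A+P\circ A,\qquad
 R\coloneqq Z-S,\qquad\Lambda\coloneqq\diag(p_i/\wh p_i).
\]
The matrix formed by the algorithm is $X=\Lambda Z$. It has independent rows, and
\begin{equation}\label{eq:split}
 X=A+F+G,\qquad F\coloneqq P\circ A+(\Lambda-I)S,\qquad G\coloneqq\Lambda R .
\end{equation}
For any $n\times m$ matrix $X$, let $c(X)\coloneqq\max_j\sum_i|X_{ij}|$. Let
$W^{(i,s)}$ be the $m\times s$ matrix of leading orthonormal eigenvectors of
$\sum_{k\ne i}X_k^\top X_k$, selected from that matrix by a fixed measurable rule.
These are the leading right singular vectors of $X$ with row $i$ deleted.

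\paragraph{Our approach.}
We combine a deterministic perturbation bound with four applications of Bernstein's
inequality. The two ingredients are proved in Sections~\ref{sec:det}
and~\ref{sec:prob}.

\begin{theorem}[Row-wise perturbation bound]\label{thm:det}
Let $X=A+F+G$ be any $n\times m$ matrices, let $\tau>0$ and $\rho,\kappa\ge0$, and let
$\wh\Pi$ project onto the row space of $[X]_s$. Suppose that either $s=0$ or
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\sigma_s(X)-\sigma_{s+1}(X)\ge\tau$;
\item $\eu{G_iW^{(i,s)}}\le\rho+\kappa\row{W^{(i,s)}}$ for every $i$; and
\item each of $\row X$, $\row G$, $\kappa$, and $\sqrt{\kappa\,c(X)}$ is at most $\tau/4$.
\end{enumerate}
Then, for every matrix $U$ with $n$ rows and orthonormal columns,
\begin{align*}
 \row{[X]_s-A-F\wh\Pi}\le{}&\tfrac12\row{F\wh\Pi}+2\rho+2\row{A-UU^\top A}\\
 &+2\row U\big(\tau+\sigma_{s+1}(X)+\op{X-A}\big).
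\end{align*}
\end{theorem}

\begin{lemma}\label{lem:prob}
Under \eqref{eq:dense}, with probability at least $1-1/N$, the matrices in
\eqref{eq:split} satisfy:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\row X\le2T$, $\row G\le4T$, and $\row{(\Lambda-I)S}\le8T/\sqrt n$;
\item $c(X)\le10T^2/L$;
\item $\op G\le8T$;
\item $\eu{G_iW^{(i,s)}}\le6T\sqrt{s/n}+12L\row{W^{(i,s)}}$ for all $i$ and
 $1\le s\le\min\{m,n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} under \eqref{eq:dense}]
Work on the event of Lemma~\ref{lem:prob}. Apply Theorem~\ref{thm:det} with
$s=\wh s$, $\rho=6T\sqrt{r/n}$, $\kappa=12L$, and $U$ from Assumption~\ref{asmp}, so
that $UU^\top A=[A]_r$. If $\wh s\ge1$, then (i) is the selection rule and (ii)
follows from (d). Condition (iii) follows from (a), $\kappa\le2T$, and
$\kappa\,c(X)\le120T^2$, since $\tau/4=24T$.

By (a) and (c), $\op{X-A}\le\op{P\circ A}+16T$. The gaps of $X$ at the indices
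$\wh s+1,\dots,r$ are all smaller than $\tau$, so Weyl's inequality gives
\[
 \sigma_{\wh s+1}(X)\le r\tau+\sigma_{r+1}(X)
 \le r\tau+\sigma_{r+1}(A)+\op{X-A}\lesssim rT+\op{P\circ A}.
\]
As $\mu\ge1$, we obtain
$\row{\wh A-A-F\wh\Pi}\le\frac12\row{F\wh\Pi}+O(\cE)$. Finally,
$\row{F\wh\Pi-\Delta}\le8T/\sqrt n$ by (a), and \eqref{eq:main} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{sec:det}

Write $\sigma_k=\sigma_k(X)$, $\alpha=\row U$, $t=\row{A-UU^\top A}$, and
$\varepsilon=\op{X-A}$. Splitting $A$ into $UU^\top A$ and the remainder shows that,
for every matrix $H$ with $m$ rows,
\begin{equation}\label{eq:incoh}
 \row{AH}\le\alpha\op{AH}+t\op H .
\end{equation}
Since $[X]_s=X\wh\Pi$, we have $[X]_s-A-F\wh\Pi=G\wh\Pi-A(I-\wh\Pi)$ and
$\op{A(I-\wh\Pi)}\le\sigma_{s+1}+\varepsilon$. By \eqref{eq:incoh},
\begin{equation}\label{eq:reduce}
 \row{[X]_s-A-F\wh\Pi}\le\row{G\wh\Pi}+\alpha(\sigma_{s+1}+\varepsilon)+t .
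\end{equation}
This settles $s=0$. For $s\ge1$, let $[X]_s=\wh U\wh\Sigma\wh V^\top$ be the compact
SVD. By (i), $\op{\wh\Sigma^{-1}}=1/\sigma_s\le1/\tau$. We bound each of
\[
 \beta\coloneqq\row{\wh U}\le1\qquad\text{and}\qquad
 \gamma\coloneqq\row{G\wh V}=\row{G\wh\Pi}
\]
in terms of the other.

\paragraph{Step 1 (Bounding $\beta$ by $\gamma$).}
Let $H=\wh V\wh\Sigma^{-1}$. Then $\wh U=XH=AH+FH+GH$, and so
$\op{AH}\le1+\varepsilon/\tau$. Taking row norms and using \eqref{eq:incoh} gives
\begin{equation}\label{eq:beta}
 \tau\beta\le\alpha(\tau+\varepsilon)+t+\row{F\wh\Pi}+\gamma .
\end{equation}

\paragraph{Step 2 (Deleting a row).}
Fix $i$. Put $W=W^{(i,s)}$, $Q=I-WW^\top$, and $C=X^\top X-X_i^\top X_i$. The
projection $Q$ commutes with $C$, and $\op{CQ}\le\sigma_{s+1}^2$ because
$0\preceq C\preceq X^\top X$. From $X^\top X\wh V=\wh V\wh\Sigma^2$ and
$X_i\wh V=\wh U_i\wh\Sigma$ we get
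\[
 Q\wh V=(CQ)(Q\wh V)\wh\Sigma^{-2}+QX_i^\top\wh U_i\wh\Sigma^{-1}.
\]
Take norms and use $(\sigma_{s+1}/\sigma_s)^2\le\sigma_{s+1}/\sigma_s$. This yields
$(\sigma_s-\sigma_{s+1})\op{Q\wh V}\le\eu{X_i}\,\beta$. By (i) and (iii),
\begin{equation}\label{eq:delete}
 \op{Q\wh V}\le\beta/4 .
\end{equation}

\paragraph{Step 3 (Bounding $\gamma$ by $\beta$).}
The $j$th row of $\wh V=X^\top\wh U\wh\Sigma^{-1}$ is
$\sum_kX_{kj}\wh U_k\wh\Sigma^{-1}$. By the triangle inequality,
$\row{\wh V}\le c(X)\beta/\tau$.

Write $\wh V=WJ+Q\wh V$, where $J=W^\top\wh V$ is $s\times s$. By \eqref{eq:delete},
all singular values of $J$ lie in $[3/4,1]$. Hence $W=(\wh V-Q\wh V)J^{-1}$ satisfies
$\row W\le2\beta\,(c(X)/\tau+1/4)$. Now (ii) and (iii) give
\[
 \eu{G_i\wh V}\le\eu{G_iW}+\eu{G_i}\op{Q\wh V}
 \le\rho+\beta\Big(\frac{2\kappa\,c(X)}{\tau}+\frac\kappa2+\frac{\tau}{16}\Big)
 \le\rho+\frac5{16}\tau\beta .
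\]
Since $i$ was arbitrary,
\begin{equation}\label{eq:gamma}
 3\gamma\le3\rho+\tau\beta .
\end{equation}
Together, \eqref{eq:beta} and \eqref{eq:gamma} give
$2\gamma\le\row{F\wh\Pi}+3\rho+\alpha(\tau+\varepsilon)+t$. Substituting this into
\eqref{eq:reduce} proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:prob}}\label{sec:prob}

The entries of $R$ are independent and centered, with $|R_{ij}|\le2/q$ and
$\E R_{ij}^2\le p_{ij}/p_i^2\le r_p/q$. We apply \eqref{eq:bern} to at most
$n+m+1+nm\le N^2$ sums, so all the estimates below hold together with probability at
least $1-1/N$.

\smallskip\noindent(a)
For each $i$, apply \eqref{eq:bern} to $\sum_j(D_{ij}-p_{ij})/(mp_i)$ with
$b=v=1/(mq)$. By \eqref{eq:dense}, this sum has absolute value at most
$4\sqrt{L/m}\le1/2$. So every row has an observation, $m\wh p_i=\sum_jD_{ij}$, and
\[
 \Lambda_{ii}\le2,\qquad|\Lambda_{ii}-1|\le8\sqrt{L/m}.
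\]
Moreover, $\eu{X_i}^2\le m/\wh p_i\le2m/q\le2T^2$ and
$\eu{S_i}^2\le\sum_j(p_{ij}/p_i)^2\le r_pm\le m/q\le T^2$. The claims follow from
$G=X-\Lambda S$ and $\sqrt{r_pL}\le T/\sqrt n$.

\smallskip\noindent(b)
For each $j$, apply \eqref{eq:bern} to $\sum_i(D_{ij}-p_{ij})/p_i$ with $b=1/q$ and
$v=r_pn/q$. Then
\[
 \sum_i|X_{ij}|\le2\sum_i\frac{D_{ij}}{p_i}
 \le2\big(r_pn+3\sqrt{r_pnL}+3L\big)\le10(r_pn+L)\le10T^2/L .
\]

\noindent(c)
Apply \eqref{eq:bern} to $R=\sum_{i,j}R_{ij}e_ie_j^\top$ with $b=2/q$. The variances
sum to at most $m/q$ in each row and $r_pn/q$ in each column, so we may take
$v=(m+r_pn)/q$. Thus $\op R\le3T+6L\le4T$, and $\op G\le8T$.

\smallskip\noindent(d)
Fix $i$ and $s$. The matrix $W=W^{(i,s)}$ depends only on the data outside row $i$,
so it is independent of $R_i$. Conditionally on $W$, apply \eqref{eq:bern} to
$R_iW=\sum_jR_{ij}W_j$ with $b=2\row W/q$ and $v=sr_p/q$. This gives
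\[
 \eu{R_iW}\le3\sqrt{sr_pL}+6L\row W\le3T\sqrt{s/n}+6L\row W .
\]
Multiplying by $\Lambda_{ii}\le2$ finishes the proof. \qed

\section{Conclusion}

The row-scaled spectral estimator can be analyzed by deleting one row at a time,
because a crude $\ell_1$ estimate controls the right singular vectors well enough.
The analysis confirms and sharpens the stochastic part of the guarantee in
\cite{MTVZ}. It also shows that the design bias and the tail of the signal must be
measured row by row, since either can be concentrated on one unit. It remains of
interest to find the best row-wise rate, over all estimators, when the unknown
propensities vary in time but stay away from $0$ and~$1$.

\appendix

\section{Removing the Signal-Strength Condition}\label{app:sparse}

We keep the notation of Section~\ref{sec:proof} and prove Theorem~\ref{thm:main} when
$m<100L$. It suffices to show that $\op X<\tau$ with probability at least $1-1/N$.
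Indeed, then $\wh A=\Delta=0$, and the error is $\row A\le\sqrt m\le10T/\sqrt n$.

Fix $j$, and let $\xi_i=D_{ij}/\wh p_i\le m$ and $\theta=q/16$. Conditioning on
$D_{ij}=1$ can only increase the number of observations in row $i$. The
multiplicative Chernoff bound therefore gives
$\Pr(\wh p_i<p_i/2\mid D_{ij}=1)\le e^{-mp_i/8}$. Using $e^y-1\le ye^y$,
$\theta\le p_i/16$, and $ye^{-y/16}\le16/e$, we find
\[
 \E e^{\theta\xi_i}-1
 \le\theta p_{ij}\Big(\frac{2e^{1/8}}{p_i}+me^{-mp_i/16}\Big)
 \le\theta r_p\Big(2e^{1/8}+\frac{16}{e}\Big)\le9\theta r_p .
\]
The $\xi_i$ are independent, so Markov's inequality gives
$\Pr(\sum_i\xi_i>9r_pn+32L)\le e^{-32\theta L}=N^{-2}$. By a union bound over $j$, we
have $c(X)\le9r_pn+32L$ with probability at least $1-1/N$. Every row of $X$ has
$\ell_1$ norm at most $m$. Schur's bound $\op X^2\le c(X^\top)\,c(X)$ now yields
\[
 \op X^2\le m(9r_pn+32L)\le900r_pnL+32mL\le900T^2<\tau^2 ,
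\]
as required. \qed

\section{Counterexamples (Proof of Proposition~\ref{prop:false})}\label{app:false}

In both families there is no noise, $K_A=K_E=1$, and
$A(0)=\mathbf 1\mathbf 1^\top$. Since $A(0)$ is fixed, estimating $M$ is equivalent
to estimating $A(1)$. All signals below have $\sigma_1\ge n/2$, while
$T=O(\sqrt{n\log n})$. So Assumption~\ref{asmp}(5) holds with any constant once $n$
is large.

\paragraph{First family (rank one).}
Let $f\in\{0,1\}^n$ indicate the first $n/2$ times. Let $A(1)$ be one of
\[
 A^\pm\coloneqq(\pm1,1,\dots,1)^\top f^\top .
\]
Both matrices have rank one, $\sigma_1=n/\sqrt2$, and incoherence $\sqrt2$. Set
$p_{ij}=1/2$ for $i\ge2$. Set $p_{1j}=n^{-2}$ if $f_j=1$, and $p_{1j}=1-n^{-2}$
otherwise. Propensities close to $0$ and $1$ are explicitly allowed in
\cite[Section~2]{MTVZ}. Every row average is $1/2$, so $q=1/2$ and $r_p\le2$. Each
$P(a)$ has one nonzero row, with entries in $[-1,1]$, so $\op{P(a)}\le\sqrt n$.

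With probability at least $1-1/n$, unit $1$ is never treated in the first $n/2$
times. On this event the data are the same under $A^+$ and $A^-$. As
$\row{A^+-A^-}=2\sqrt{n/2}$, any output is at distance at least $\sqrt{n/2}$ from one
of them. Hence, for one of the two signs, the error is at least $\sqrt{n/2}$ with
probability at least $(1-1/n)/2\ge1/3$.

\paragraph{Second family (uniform design).}
Let all $p_{ij}=1/2$. Let $A(1)$ be the all-ones matrix with its first row replaced
by $z\in\{\pm1\}^n$. Weyl's inequality gives $\sigma_2\le2\sqrt n$ and
$\sigma_1\ge n/2$. All rows and columns have norm $\sqrt n$, so the entries of the
leading singular vectors have absolute value at most $\sqrt n/\sigma_1\le2/\sqrt n$.
Thus Assumption~\ref{asmp} holds with $r=1$ and $\mu=2$.

Draw $z$ uniformly. With probability $1-o(1)$, at least $n/3$ of its entries are
unobserved. Given the data and the output of the estimator, these are independent
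uniform signs, and each differs from its estimate by at least $1$ with probability at
least $1/2$. So the squared error in row $1$ is at least $n/9$ with probability
$1-o(1)$. By averaging, the same is true for some fixed $z$. \qed

\begin{remark}[Overlap does not rescue the printed bound]
Take $A(1)=A^+$ and $0<\delta\le1/2$. Change the first design to
$p_{1j}=(1-\delta)/2$ if $f_j=1$ and $p_{1j}=(1+\delta)/2$ otherwise, so that all
propensities lie in $[1/4,3/4]$. Then $S$ is $A^+$ with its first row multiplied by
$1-\delta$, an incoherent matrix of rank one. Repeat the proof of
Theorem~\ref{thm:main} with $S$ and $(\Lambda-I)S$ in the roles of $A$ and $F$. This
gives $\row{\wh A-S}=O(\sqrt{\log n})$ with probability at least $1-1/N$. Therefore
Algorithm~\ref{alg} has error $\delta\sqrt{n/2}+O(\sqrt{\log n})$, while
$\cB=O(\log^4n)$. The leading term is exactly $\row{P\circ A}$.
\end{remark}

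\end{document}
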